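# A Simple Proof of the Zhao–Yuen–Kwok Error Bound and Its Sharpening for Block-Truncated Gram Matrices

Claude

*Autonomous unpublished manuscript*

***Abstract*—In their analysis of incremental principal component analysis (IPCA), Zhao, Yuen, and Kwok replace the leading block of a Gram matrix by its best rank-$k$ approximation. Their main theorem bounds the resulting error in an eigenvector whose eigenvalue is positive and simple. The bound is of first order in the largest discarded eigenvalue $\varepsilon$, and is proved by power series. This paper derives it from one matrix identity and one chain of inequalities, without computing a first-order term. The argument uses the positive semidefiniteness of the Gram matrix. It shows that the error is at most $4(\varepsilon/\delta)^{3/2}$, where $\delta$ is the distance from the eigenvalue to the other eigenvalues of the modified matrix. The original bound follows with the explicit remainder $4\varepsilon^2/\delta^3$, and the exponent $3/2$ is optimal. The same identity proves the companion theorem on low-rank-plus-shift matrices.**

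***Index Terms*—Eigenvector perturbation, error analysis, Gram matrix, incremental principal component analysis (IPCA).**

## I. Introduction

PRINCIPAL component analysis (PCA) of high-dimensional data is usually carried out on the Gram matrix of the samples. When new samples arrive, an incremental method saves work by retaining only the $k$ leading eigenpairs of the old Gram matrix. The question is how much this truncation affects the new eigenvectors.

Zha and Simon [2] showed that updating a truncated singular value decomposition loses nothing if the data have a low-rank-plus-shift structure. Zhao, Yuen, and Kwok [1] gave a counterpart for Gram matrices and, as their main result, an eigenvector error bound that does not need this structure [1, Th. 2]. The known arguments that yield their bound fall into two groups.

The first group differentiates the eigenvector with respect to the perturbation. The proof in [1] takes convergent power series for the eigenpair from the literature, compares coefficients, and renormalizes. Greenbaum, Li, and Overton [3] give two complete proofs of the underlying derivative formula, one by the implicit function theorem and one by contour integration. Most of the work in this group lies in showing that the eigenvector varies smoothly.

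The second group estimates the eigenvector equation directly, in the tradition of Stewart [4]. The shortest such argument known to us is the proof of the linear bound of Hrobat and Nakatsukasa [5, Th. 3.8 and Sec. 4]. It rescales the eigenvector, separates the first-order term from a remainder, and solves an inequality in which the error occurs on both sides. The usual norm form of the Davis–Kahan theorem [6], [7] does not suffice, because its coefficient, of the order of the reciprocal eigenvalue gap, can be much larger than the coefficient in [1].

Neither group uses the fact that the perturbation has been cut out of the Gram matrix itself. In this paper, we show that this fact makes the error of order $\varepsilon^{3/2}$ for a fixed gap, so there is no first-order term to compute. The closest earlier idea is Nakatsukasa's observation [8] that an eigenvalue is insensitive to a block perturbation when its eigenvector is small on that block. Our passage from a residual to an angle is the elementary one-vector case of the argument in [6], and is written out in full. We have not found the $\varepsilon^{3/2}$ bound, or this route to the theorem of [1], in the literature. Beyond basic matrix algebra, only the spectral theorem is assumed.

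Section II recalls the statement to be proved, and Section III gives the identity on which the proof rests. Section IV contains the proofs and compares them with earlier ones. Section V examines an example, and Section VI is the conclusion.

## II. Brief Review on the Error Bound and Weyl's Inequality

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, and $A\preceq C$ means that $C-A$ is positive semidefinite. Eigenvalues are listed in nonincreasing order, and $\mathrm{best}_k(A)$ is the best rank-$k$ approximation of $A$.

### A. The Error Bound

As in [1, Sec. III], let $\Sigma\succeq0$ be the $n\times n$ Gram matrix of all samples. Its leading $m\times m$ block, which belongs to the old samples, is

$$\Sigma_1=U\,\mathrm{diag}(\gamma_1,\ldots,\gamma_m)\,U^{\mathrm T}$$

with $U=[u_1,\ldots,u_m]$ orthogonal. Put $\hat\Sigma_1=U\,\mathrm{diag}(\gamma_1,\ldots,\gamma_k,0,\ldots,0)\,U^{\mathrm T}$ and

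$$\Sigma=\begin{bmatrix}\Sigma_1&\Sigma_2\\ \Sigma_2^{\mathrm T}&\Sigma_3\end{bmatrix},\qquad \hat\Sigma=\begin{bmatrix}\hat\Sigma_1&\Sigma_2\\ \Sigma_2^{\mathrm T}&\Sigma_3\end{bmatrix},\qquad E=\Sigma-\hat\Sigma .$$

If $k=m$ or $\gamma_{k+1}=0$, then $\hat\Sigma=\Sigma$ and there is nothing to prove. We therefore assume $k<m$ and $\varepsilon=\gamma_{k+1}>0$. Then $0\preceq E\preceq\varepsilon I$ and $\|E\|=\varepsilon$.

Let $(\lambda_j,v_j)$ and $(\hat\lambda_j,w_j)$ be the eigenpairs of $\Sigma$ and $\hat\Sigma$, with $V=[v_1,\ldots,v_n]$ and $W=[w_1,\ldots,w_n]$ orthogonal. Signs are chosen so that $w_j^{\mathrm T}v_j\ge0$, as is implicit in [1]. Define $B=E/\varepsilon$, $\beta_{ji}=w_j^{\mathrm T}Bw_i$, and

$$\delta_i=\min_{j\ne i}|\hat\lambda_i-\hat\lambda_j| .$$

The main theorem of [1] asserts that, if $\hat\lambda_i>0$ and $\delta_i>0$, then

$$\|v_i-w_i\|\le2\varepsilon\left(S_i+\frac12\right)+O(\varepsilon^2),\qquad S_i=\sum_{j\ne i}\left|\frac{\beta_{ji}}{\hat\lambda_i-\hat\lambda_j}\right| . \tag{1}$$

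Its corollary, whose right-hand side requires all $\hat\lambda_j$ to be distinct, is

$$\|V-W\|_{\mathrm F}\le2\sqrt n\,\varepsilon\left(\max_iS_i+\frac12\right)+O(\varepsilon^2). \tag{2}$$

The constants in $O(\varepsilon^2)$ are left unspecified in [1]. We will obtain explicit constants that depend only on the gaps.

### B. Weyl's Inequality

We need the classical estimate

$$\hat\lambda_i\le\lambda_i\le\hat\lambda_i+\varepsilon . \tag{3}$$

Its usual proof is a dimension count. There is a unit vector $x$ in both $\mathrm{span}(w_1,\ldots,w_i)$ and $\mathrm{span}(v_i,\ldots,v_n)$, and it satisfies $\hat\lambda_i\le x^{\mathrm T}\hat\Sigma x\le x^{\mathrm T}\Sigma x\le\lambda_i$. Exchanging the two bases and using $\Sigma\preceq\hat\Sigma+\varepsilon I$ gives the other half.

## III. Proposed Approach

The matrix $E$ vanishes outside its leading block

$$\tilde\Sigma_1=U\,\mathrm{diag}(0,\ldots,0,\gamma_{k+1},\ldots,\gamma_m)\,U^{\mathrm T}.$$

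Since $\tilde\Sigma_1\Sigma_1\tilde\Sigma_1=\tilde\Sigma_1^3$, we have

$$E\Sigma E=E^3 . \tag{4}$$

Thus $E\Sigma^{1/2}$ has norm $\varepsilon^{3/2}$, whatever the new samples are. We will apply this matrix to $v_i$. The result is a multiple of $Ev_i$, which is the residual of $v_i$ as an approximate eigenvector of $\hat\Sigma$.

## IV. Analysis of the Approximation Error

The theorems are numbered as in [1]. Theorem 2 is the main result, and its proof does not use Theorem 1.

### A. Use of the Identity

We begin with the case in which truncation does no harm.

*Theorem 1:* If $\Sigma=\Omega+\sigma^2I$ with $\sigma>0$, $\Omega\succeq0$, and $\mathrm{rank}(\Omega)=k$, then $\mathrm{best}_k(\Sigma)=\mathrm{best}_k(\hat\Sigma)$.

*Proof:* The leading block of $\Omega$ is positive semidefinite of rank at most $k$, so $\gamma_{k+1}=\cdots=\gamma_m=\sigma^2$. By (4), $E\Omega E=E^3-\sigma^2E^2=0$. Hence $\Omega^{1/2}E=0$, and $\Omega E=E\Omega=0$.

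On the $k$-dimensional range of $\Omega$, the matrices $\Sigma$ and $\hat\Sigma$ therefore coincide and have eigenvalues greater than $\sigma^2$. On the kernel of $\Omega$, they act as $\sigma^2I$ and $\sigma^2I-E$, with eigenvalues in $[0,\sigma^2]$. Both best rank-$k$ approximations retain exactly the common part. ■

We now turn to an arbitrary Gram matrix.

*Theorem 2:* Let $\Sigma\succeq0$, $\hat\lambda_i>0$, and $\varepsilon<\delta_i$. Then

$$\|v_i-w_i\|\le\sqrt{\frac{2}{\hat\lambda_i}}\;\frac{\varepsilon^{3/2}}{\delta_i-\varepsilon}\le\varepsilon+\frac{\varepsilon^2}{2\hat\lambda_i(\delta_i-\varepsilon)^2}. \tag{5}$$

In particular, (1) holds, because $S_i\ge0$.

*Proof:* Write $v_i=\sum_jc_jw_j$ and $s_i^2=\sum_{j\ne i}c_j^2$. Then

$$Ev_i=(\lambda_iI-\hat\Sigma)v_i=\sum_j(\lambda_i-\hat\lambda_j)c_jw_j .$$

By (3), $\lambda_i\ge\hat\lambda_i$, and $|\lambda_i-\hat\lambda_j|\ge\delta_i-\varepsilon$ for $j\ne i$. Using (4) and $\|M\|^2=\|MM^{\mathrm T}\|$, we get

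$$\hat\lambda_i(\delta_i-\varepsilon)^2s_i^2\;\le\;\lambda_i\|Ev_i\|^2\;=\;\|E\Sigma^{1/2}v_i\|^2\;\le\;\|E\Sigma E\|\;=\;\varepsilon^3 . \tag{6}$$

Since $0\le c_i\le1$, we have $\|v_i-w_i\|^2=2(1-c_i)\le2(1-c_i^2)=2s_i^2$. This gives the first inequality in (5), and the second is $2\sqrt{ab}\le a+b$. ■

This completes the proof of the main theorem of [1]. The following corollary removes the restriction on $\varepsilon$ and the dependence on $\hat\lambda_i$. It also proves (2), including the contribution of eigenvectors with $\hat\lambda_i\le0$, which (1) does not cover.

*Corollary:* Let $\Sigma\succeq0$, with no restriction on the size of $\varepsilon$.

1) Suppose that $\delta_i>0$ and $i<n$. (The latter is automatic when $\hat\lambda_i>0$.) Then

$$\|v_i-w_i\|\le4\left(\frac{\varepsilon}{\delta_i}\right)^{3/2}\le\varepsilon+\frac{4\varepsilon^2}{\delta_i^3}. \tag{7}$$

2) Suppose that $\delta=\min_i\delta_i>0$. Then

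$$\|V-W\|_{\mathrm F}\le\sqrt{32n}\left(\frac{\varepsilon}{\delta}\right)^{3/2}\le\sqrt n\left(\varepsilon+\frac{8\varepsilon^2}{\delta^3}\right). \tag{8}$$

*Proof:* The unit vector $x=[u_{k+1}^{\mathrm T},0]^{\mathrm T}$ satisfies $x^{\mathrm T}\hat\Sigma x=0$. Thus $\hat\lambda_n\le0$, and $\hat\lambda_i>0$ implies $i<n$.

For every $i$, keep the notation $s_i^2=1-(w_i^{\mathrm T}v_i)^2$, so that $\|v_i-w_i\|^2\le2s_i^2$. We claim that

$$s_i^2\le8(\varepsilon/\delta_i)^3\qquad\text{if } i<n \text{ and } \delta_i>0. \tag{9}$$

If $\varepsilon>\delta_i/2$, the right-hand side exceeds $1$. Otherwise, (3) gives $\hat\lambda_n\ge\lambda_n-\varepsilon\ge-\varepsilon$, so

$$\hat\lambda_i\ge\hat\lambda_n+\delta_i\ge\delta_i-\varepsilon\ge\delta_i/2,$$

and (9) follows from (6). This proves the first inequality in (7).

For the last eigenvector, the orthogonality of $V$ and $W$ gives

$$s_n^2=\sum_{i<n}(w_n^{\mathrm T}v_i)^2\le\sum_{i<n}s_i^2 .$$

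Hence $\|V-W\|_{\mathrm F}^2\le4\sum_{i<n}s_i^2\le32n(\varepsilon/\delta)^3$. The second inequalities in (7) and (8) are again $2\sqrt{ab}\le a+b$. ■

### B. Comparison With Existing Proofs

Unlike the arguments in [1] and [3], the proof of Theorem 2 needs no analyticity or differentiability. It compares two fixed matrices.

The direct method of [4], [5] is already short, and a version adapted to (1) is given in the Appendix. Both that method and ours use an eigenvalue estimate and coordinates in the basis $W$. The direct method must also do the following:

1) separate the first-order term from the remainder;
2) bound the remainder by the unknown error and absorb it;
3) show that $w_i^{\mathrm T}v_i\ne0$, divide by it, and return to unit vectors.

None of these steps occurs in our proof. The whole residual is bounded at once in (6), and the numbers $\beta_{ji}$ never enter. The conclusion is also stronger than (1), since it shows that $S_i$ can be deleted from that inequality.

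### C. Remarks

Positive semidefiniteness is a standing assumption of [1], where $\Sigma$ is defined as a Gram matrix. It holds for centered and noncentered data. It also holds for the kernel matrices of [1, Sec. V], so all the results above apply to them unchanged.

The bound (7) is uniform over all dimensions and all Gram matrices with a given gap. It is therefore unnecessary to specify how $\hat\Sigma$ and $B$ vary as $\varepsilon\to0$. If both are held fixed, $\hat\Sigma+\varepsilon B$ may cease to be a Gram matrix for small $\varepsilon$. Such matrices lie outside the setting of [1] and of Theorem 2, but the standard argument in the Appendix covers them.

## V. Results on an Example

Take $n=3$, $m=2$, $k=1$, $0<\varepsilon<1/2$, and

$$\Sigma=\begin{bmatrix}1/2&0&0\\0&\varepsilon&\sqrt\varepsilon\\0&\sqrt\varepsilon&1\end{bmatrix}\succeq0,\qquad \hat\Sigma=\begin{bmatrix}1/2&0&0\\0&0&\sqrt\varepsilon\\0&\sqrt\varepsilon&1\end{bmatrix}.$$

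The eigenvalues of pairs of this kind are discussed in [8, Sec. 3].

### A. Optimality of the Exponent

The leading eigenvectors are $v_1=[0,\sin\phi,\cos\phi]^{\mathrm T}$ and $w_1=[0,\sin\hat\phi,\cos\hat\phi]^{\mathrm T}$, where

$$\phi=\frac12\arctan\frac{2\sqrt\varepsilon}{1-\varepsilon},\qquad\hat\phi=\frac12\arctan\left(2\sqrt\varepsilon\right).$$

By the mean value theorem, $\phi-\hat\phi=\varepsilon^{3/2}(1+O(\varepsilon))$. Therefore

$$\|v_1-w_1\|=\varepsilon^{3/2}(1+O(\varepsilon)),$$

while $\hat\lambda_1\to1$ and $\delta_1\to1/2$. The exponent $3/2$ in (5) and (7) cannot be increased.

### B. Scope of the Bound

Both (1) and our results concern the eigenvectors of $\hat\Sigma$. Algorithm 2 of [1] truncates a factor of $\Sigma$, which in addition replaces $\Sigma_2$ by $U_kU_k^{\mathrm T}\Sigma_2$, where $U_k=[u_1,\ldots,u_k]$. Dhanjal, Gaudel, and Clémençon [9, Sec. 4.2] describe both updates and point out the difference between them.

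In the example, the second update produces $\mathrm{diag}(1/2,0,1)$. Its leading eigenvector $[0,0,1]^{\mathrm T}$ lies at distance $\sqrt\varepsilon\,(1+O(\varepsilon))$ from $v_1$. Thus neither (1) nor (7) should be read as a bound for the update that also projects $\Sigma_2$.

## VI. Conclusion

The error bound of Zhao, Yuen, and Kwok follows from the identity $E\Sigma E=E^3$ and a residual estimate. For a positive semidefinite $\Sigma$ and a positive simple eigenvalue of $\hat\Sigma$, the eigenvector error is at most $4(\varepsilon/\delta_i)^{3/2}$, and this order in $\varepsilon$ is attained. The same identity gives the low-rank-plus-shift theorem and, when $\hat\Sigma$ has distinct eigenvalues, the Frobenius-norm bound.

## Appendix

For comparison, we record the direct method of [4], [5] in a form adapted to (1). It is not new, and none of the proofs above depends on it.

Let $\hat\Sigma$ be any symmetric matrix, $0\preceq B\preceq I$, $\Sigma=\hat\Sigma+\varepsilon B$, and $0<\varepsilon\le\delta_i/2$. Write $v_i=cw_i+y$ with $c\ge0$ and $y\perp w_i$. Put

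$$F=\varepsilon B-(\lambda_i-\hat\lambda_i)I .$$

The proof of (3) still applies, so $\|F\|\le\varepsilon$. The eigenvector equation reads $(\hat\lambda_iI-\hat\Sigma)y=cFw_i+Fy$. For $j\ne i$, it gives

$$w_j^{\mathrm T}y=\frac{c\,\varepsilon\beta_{ji}}{\hat\lambda_i-\hat\lambda_j}+\frac{w_j^{\mathrm T}Fy}{\hat\lambda_i-\hat\lambda_j}.$$

Taking Euclidean norms over $j\ne i$, and bounding the norm of the first term by the sum of the absolute values of its entries, we obtain

$$\|y\|\le c\,\varepsilon S_i+\frac{\varepsilon}{\delta_i}\|y\| .$$

If $c=0$, this forces $y=0$, which is impossible because $\|v_i\|=1$. So $c>0$, and the angle $\theta$ between $v_i$ and $w_i$ satisfies

$$\|v_i-w_i\|=2\sin\frac\theta2\le\tan\theta=\frac{\|y\|}{c}\le\frac{\varepsilon S_i}{1-\varepsilon/\delta_i}\le2\varepsilon S_i .$$

This implies (1). It can be smaller than (7) when $S_i$ is especially small, but it does not by itself exhibit the order $\varepsilon^{3/2}$.
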